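# EXACT SINGLE-STEP ESTIMATES FOR RITZ VALUES AND RITZ VECTORS OF RESTARTED KRYLOV SUBSPACE EIGENSOLVERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restarted Krylov subspace iterations approximate the smallest eigenvalue of a pair $(A,M)$ of symmetric positive definite matrices from $k$-dimensional Krylov subspaces of $A^{-1}M$. The sharp single-step estimates of Neymeyr and Zhou (2016, 2017) are attained only in limit cases. For mesh problems, their Ritz vector factor is essentially that of $k-1$ steps of inverse iteration.

This paper determines the poorest convergence of one step within any interval between neighboring eigenvalues, for every spectrum and every $k$. We find the poorest Ritz value for each initial Rayleigh quotient. For each new Ritz value, we find the poorest reduction of the angle to the invariant subspace of the smaller eigenvalues. If the initial Rayleigh quotient is at most the second eigenvalue, then one step multiplies the tangent of the $M$-angle to the first eigenspace by at most $2/T_{k-1}(1+2\gamma_1)$, with the Chebyshev polynomial $T_{k-1}$ and the gap ratio $\gamma_1$. No smaller universal constant can replace 2. For a fixed gap ratio, the best constant tends to $8/(3\sqrt3)$ as $k\to\infty$.

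**Key words.** Krylov subspace, restarted Lanczos method, Rayleigh-Ritz procedure, Ritz vector, Chebyshev polynomial.

## 1. Introduction.

We consider the generalized eigenvalue problem

$$Ax=\lambda Mx,\qquad A,M\in\mathbb R^{n\times n},\tag{1.1}$$

with symmetric positive definite matrices. If (1.1) stems from a discretized elliptic operator, then only the lower end of the spectrum is wanted, and the largest eigenvalue grows without bound under mesh refinement. A convergence estimate should therefore not deteriorate with the largest eigenvalue. It should also measure the error in the same way before and after a step, so that it can be applied recursively.

**1.1. The restarted Krylov subspace iteration.** Let $\rho(x)=(x,Ax)/(x,Mx)$ and $k\ge2$. One step replaces $x\ne0$ by a Ritz vector $x'$ for the smallest Ritz value of $(A,M)$ in

$$\operatorname{span}\{x,\,A^{-1}Mx,\,\dots,\,(A^{-1}M)^{k-1}x\}.\tag{1.2}$$

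Exact arithmetic and exact solves with $A$ are assumed throughout.

**1.2. The estimates of Neymeyr and Zhou.** Let $\lambda_1<\dots<\lambda_m$ be the distinct eigenvalues, of arbitrary multiplicity, with eigenspaces $\mathcal E_1,\dots,\mathcal E_m$. For $m\ge i+k$ we set

$$\gamma_i=\frac{\lambda_i^{-1}-\lambda_{i+1}^{-1}}{\lambda_{i+1}^{-1}-\lambda_m^{-1}},\qquad \tau_i=T_{k-1}(1+2\gamma_i),\qquad \kappa_i=\prod_{j=1}^{k-1}\frac{\lambda_{i+1}^{-1}-\lambda_{m+1-j}^{-1}}{\lambda_i^{-1}-\lambda_{m+1-j}^{-1}}.$$

The condition $m\ge i+k$ excludes only trivial cases. Without it, $\rho(x')$ cannot lie in $(\lambda_i,\lambda_{i+1})$; see Lemma 3.3.

**Theorem 1.1** (Neymeyr and Zhou [9, Theorems 3.1 and 3.5]). *If $\rho(x)\in(\lambda_i,\lambda_{i+1})$, then*

$$\frac{\rho(x')-\lambda_i}{\lambda_{i+1}-\rho(x')}\le\tau_i^{-2}\,\frac{\rho(x)-\lambda_i}{\lambda_{i+1}-\rho(x)}.\tag{1.3}$$

*If $x$ is not $M$-orthogonal to $\mathcal E_1$, then the angles in the $M$ inner product satisfy*

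$$\tan\angle_M(x',\mathcal E_1)\le\kappa_1\tan\angle_M(x,\mathcal E_1).\tag{1.4}$$

The factor $\kappa_1$ is approached by vectors $x$ that tend to an eigenvector for $\lambda_2$. For mesh problems it is close to $(\lambda_1/\lambda_2)^{k-1}$, so (1.4) shows no advantage over inverse iteration. Section 4 of [9] notes that a smaller bound exists once $\rho(x)<\lambda_2$, but does not determine it.

**1.3. Transformation to a standard eigenvalue problem.** As in [9], let

$$y=A^{1/2}x,\qquad H=A^{-1/2}MA^{-1/2},\qquad \mu(y)=\frac{y^THy}{y^Ty}=\frac1{\rho(x)}.$$

The matrix $H$ has the distinct eigenvalues $\mu_j=1/\lambda_j$ and the eigenspaces $\mathcal W_j=A^{1/2}\mathcal E_j$. The $M$-angles become $H$-angles. The new iterate $y'$ is a Ritz vector for the largest Ritz value $\theta$ of $H$ in

$$\mathcal K=\operatorname{span}\{y,Hy,\dots,H^{k-1}y\}.$$

We write $\mathcal Z_i=\mathcal W_1+\dots+\mathcal W_i$.

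**1.4. Aim and outline.** We replace both estimates of Theorem 1.1 by estimates that are attained at every level inside an eigenvalue interval. We also extend the Ritz vector estimate to every interval. It has a Chebyshev factor whenever the step starts and ends in the same interval.

Section 2 reviews earlier estimates. Section 3 states and proves the main theorem. Section 4 examines the sharpness of the Chebyshev estimate and determines its asymptotic constant.

## 2. Known estimates on Ritz pairs in Krylov subspaces.

In Euclidean angles, the estimates of Kaniel and Saad [2, 11], see also [10], read

$$\mu_1-\theta\le(\mu_1-\mu_m)\,\tau_1^{-2}\tan^2\angle(y,\mathcal W_1),\qquad \tan\angle(w_1,\mathcal K)\le\tau_1^{-1}\tan\angle(y,\mathcal W_1),$$

where $w_1\neq0$ is the projection of $y$ to $\mathcal W_1$. The second inequality concerns the best vector in $\mathcal K$, whereas the restart uses the Ritz vector. For the Ritz vector, the first inequality gives

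$$\sin\angle(y',\mathcal W_1)\le\sqrt{1+1/\gamma_1}\;\tau_1^{-1}\tan\angle(y,\mathcal W_1).\tag{2.1}$$

The prefactor is unbounded as the gap closes, and the two sides use different error measures. The general Ritz vector bounds in [3, 7, 11] likewise involve gaps or residuals.

Estimate (1.3) is due to Knyazev [4] for $i=1$. In this case its left-hand side bounds $\tan^2\angle_M(x',\mathcal E_1)$. However, the quotient on its right-hand side can exceed $\tan^2\angle_M(x,\mathcal E_1)$ by the mesh-dependent factor $(\lambda_m-\lambda_1)/(\lambda_2-\lambda_1)$, even for $x$ close to $\mathcal E_1$. For $k=2$, exact estimates based on a reduction to three dimensions go back to Knyazev and Skorokhodov [5]; see also [8]. Block versions of (1.3) are treated in [13].

The closest later result is that of Zhou and Neymeyr [14]. To describe it, fix $i$. From now on, $J$ denotes a $k$-element subset of $\{i+1,\dots,m\}$. For $j\in J$ let

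$$L_j(t)=\prod_{r\in J\setminus\{j\}}\frac{t-\mu_r}{\mu_j-\mu_r},\qquad \ell_j=|L_j(\mu_i)|,$$

where the dependence on $J$ is suppressed. The signs of $L_j(\mu_i)$ alternate, starting with a plus at the largest node. Lagrange interpolation gives

$$|f(\mu_i)|\le\sum_{j\in J}\ell_j|f(\mu_j)|\qquad\text{for all polynomials $f$ of degree less than }k.\tag{2.2}$$

The affine map $\xi(t)=(t-\mu_m)/(\mu_{i+1}-\mu_m)$ sends $[\mu_m,\mu_{i+1}]$ to $[0,1]$ and $\mu_i$ to $1+\gamma_i$. With $f=T_{k-1}(2\xi-1)$ we obtain

$$\Lambda_i:=\min_J\sum_{j\in J}\ell_j\ \ge\ \tau_i>1.\tag{2.3}$$

In [14], interpolating polynomials are used to replace $\tau_i^{-2}$ in (1.3) by the best constant that depends only on the spectrum. In the present notation this constant is $\Lambda_i^{-2}$, and it is approached as $\rho(x)\to\lambda_i$. Such Lagrange sums also describe the worst case of the conjugate gradient method; see Greenbaum [1].

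**2.1. Comparison of Ritz vector factors.** The table compares $\kappa_1$ with the factor $2/\tau_1$, which is proved below for $\rho(x)\le\lambda_2$. The $k-1$ smallest eigenvalues of $H$ are taken to be negligible, as on a fine mesh. The gap ratio $0.58$ is that of the test problem in [9].

| $\gamma_1$ | $k$ | $\kappa_1\approx(1+\gamma_1)^{1-k}$ | $2/\tau_1$ |
|---|---|---|---|
| 0.58 | 3 | 0.40 | 0.24 |
| 0.58 | 6 | 0.10 | 0.0036 |
| 0.01 | 31 | 0.74 | 0.010 |

For $k=2$ or small $\tau_1$, the factor $\kappa_1$ is the smaller of the two. The exact factor $\sigma_1$ introduced next is always smaller than $\kappa_1$.

## 3. The exact estimates for the restarted Krylov iteration.

Let $\phi(t)=2\sqrt{t(1-t)}$ on $[0,1]$. For positive numbers $b_j$, $j\in J$, define

$$\Phi_J(b)=\max\Big\{\sum_{j\in J}\ell_j\,\phi(cb_j)\ :\ 0\le c\le1/\max_{j\in J}b_j\Big\}.$$

For $\theta\in(\mu_{i+1},\mu_i]$ and $j>i$ we set

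$$d_j=d_j(\theta)=\frac{\mu_j}{\theta-\mu_j},\qquad \sigma_i(\theta)=\max_J\frac1{\Phi_J(d)}.$$

**Theorem 3.1.** *Let $H$ be symmetric positive definite with the distinct eigenvalues $\mu_1>\dots>\mu_m$, and let $k\ge2$ and $m\ge i+k$. Let $y'$ be a Ritz vector for the largest Ritz value $\theta$ of $H$ in $\mathcal K$, and assume that $\theta\in(\mu_{i+1},\mu_i)$.*

*(i) Exact Ritz value estimate: If $\alpha=\mu(y)\ge\mu_{i+1}$, then*

$$\frac{\mu_i-\theta}{\mu_i-\alpha}\ \min_J\Bigg(\sum_{j\in J}\ell_j\sqrt{\frac{\alpha-\mu_j}{\theta-\mu_j}}\Bigg)^2\le1.\tag{3.1}$$

*For each $\alpha\in(\mu_{i+1},\mu_i)$, exactly one number $\theta=\Theta_i(\alpha)\in(\alpha,\mu_i)$ gives equality, and*

$$\min\{\mu(y'):\ \mu(y)=\alpha\}=\Theta_i(\alpha).$$

*(ii) Exact Ritz vector estimate: It holds that*

$$\tan\angle_H(y',\mathcal Z_i)\le\sigma_i(\theta)\tan\angle_H(y,\mathcal Z_i).\tag{3.2}$$

*For each $\theta\in(\mu_{i+1},\mu_i)$, equality holds for some $y$ with $\mu(y')=\theta$. The function $\sigma_i$ is nonincreasing, satisfies $\sigma_i<\kappa_i$, and tends to $\kappa_i$ as $\theta\downarrow\mu_{i+1}$.*

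*(iii) Chebyshev estimate for the Ritz vector: If $\mu(y)\ge\mu_{i+1}$, then*

$$\tan\angle_H(y',\mathcal Z_i)\le\frac{2}{T_{k-1}(1+2\gamma_i)}\,\tan\angle_H(y,\mathcal Z_i).\tag{3.3}$$

For the first eigenspace we obtain estimates under the hypothesis of (1.4) alone.

**Corollary 3.2.** *Let $m>k$, let $y$ not be orthogonal to $\mathcal W_1$, and let $\theta=\mu(y')$.*

*(a) For $\theta\le\mu_2$ define $\sigma_1(\theta)=\prod_{j=1}^{k-1}\frac{\theta-\mu_{m+1-j}}{\mu_1-\mu_{m+1-j}}$. Then (3.2) holds for $i=1$ without any restriction on $\theta$, and $\sigma_1(\theta)<\kappa_1$ unless $\theta=\mu_2$.*

*(b) It holds that $\sin\angle_H(y',\mathcal W_1)\le(2/\tau_1)\tan\angle_H(y,\mathcal W_1)$. If $\mu(y)\ge\mu_2$, then the sine can be replaced by the tangent.*

*Remark.* For $\mu_{i+1}<\alpha<\theta$, each radicand in (3.1) is at least $(\alpha-\mu_{i+1})/(\theta-\mu_{i+1})$, strictly so if $j>i+1$. Hence (3.1) implies

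$$\frac{\mu_i-\theta}{\theta-\mu_{i+1}}<\Lambda_i^{-2}\,\frac{\mu_i-\alpha}{\alpha-\mu_{i+1}}.$$

Thus (i) strictly improves the Ritz value estimates of [9] and [14] at every level $\alpha$. By monotonicity, $\sigma_i(\theta)$ in (3.2) can be replaced by the a priori factor $\sigma_i(\Theta_i(\alpha))$. No sharpness is claimed in Corollary 3.2(a) for $\theta<\mu_2$.

A shift $H+\zeta I$ changes neither $y'$ nor $\gamma_i$. Letting $\zeta\to\infty$ shows that (3.3) and Corollary 3.2(b) also hold for Euclidean angles and any symmetric $H$. In particular, the prefactor in (2.1) can be replaced by 2.

The proofs occupy Sections 3.1–3.5. Like [5, 8, 9], they reduce the problem to dimension $k+1$. Here this is done by fixing the polynomial that generates $y'$ and decomposing the spectral weights of $y$.

**3.1. Decomposition of the spectral weights.** Let $a_j$ be the squared Euclidean norm of the projection of $y$ to $\mathcal W_j$. Assume that $\mathcal K$ is not $H$-invariant, which is the case if $\theta$ is not an eigenvalue. Then at least $k+1$ weights are positive. Write $y'=p(H)y$ with $\deg p<k$. Since the residual of $y'$ is orthogonal to $\mathcal K$, the vector $v=a$ solves

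$$\sum_{j=1}^m v_j(\mu_j-\theta)\,p(\mu_j)f(\mu_j)=0\qquad\text{for all $f$ with }\deg f<k.\tag{3.4}$$

Hence $\pi(t)=(t-\theta)p(t)$ is the orthogonal polynomial of degree $k$ for the weights $a$, and its zeros are real and simple. Each zero is a Ritz value, because removing the corresponding linear factor from $\pi(H)y$ gives a Ritz vector. The zeros of $p$ are therefore less than $\theta$. We choose the sign of $p$ so that it is positive and increasing on $[\theta,\infty)$.

In Sections 3.1–3.4 we have $\theta\in(\mu_{i+1},\mu_i)$, and we normalize $p(\mu_i)=1$.

**Lemma 3.3.** *The vector $a$ is a linear combination, with positive coefficients, of nonnegative vectors $v$ of the following two types. Type (b) occurs at least once.*

*(a) $v$ is the $j$th unit vector, where $j>i$ and $p(\mu_j)=0$.*

*(b) $v$ has the support $\{\nu\}\cup J$ with $\nu\le i$. The numbers $u_j=|p(\mu_j)|$, $j\in J$, are positive, and*

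$$\sum_{j\in J}\ell_ju_j=1,\qquad v_\nu\le\frac1{\mu_\nu-\theta},\qquad v_j=\frac{h_j\ell_j}{(\theta-\mu_j)u_j}\quad(j\in J).\tag{3.5}$$

*Here $1\le h_j\le d_{i+1}/d_j$. As functions of $\mu_j$, the numbers $h_j$ are nonincreasing and the numbers $h_jd_j$ are increasing.*

*Proof.* Let $\mathcal C$ be the cone of nonnegative solutions of (3.4). Call $v\in\mathcal C\setminus\{0\}$ minimal if no nonzero element of $\mathcal C$ has its support strictly inside that of $v$. Choose a minimal $v$ supported within the support of $a$, and subtract from $a$ the largest multiple of $v$ that preserves nonnegativity. This shrinks the support. By induction, $a$ is a sum of minimal vectors.

Let $v$ be minimal with support $S$. The real solutions of (3.4) supported in $S$ are multiples of $v$. Otherwise, subtracting a suitable multiple of another solution from $v$ would contradict minimality.

If $\pi(\mu_j)=0$ for some $j\in S$, then the $j$th unit vector belongs to $\mathcal C$. Thus $S=\{j\}$, and we have type (a).

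Otherwise, (3.4) is a Vandermonde system of $k$ equations for the numbers $v_j\pi(\mu_j)$, $j\in S$, with a one-dimensional solution space. Hence $|S|=k+1$, and these numbers are proportional to $1/\prod_{r\in S\setminus\{j\}}(\mu_j-\mu_r)$. It follows that $\pi$ alternates in sign on the $k+1$ nodes, so its $k$ zeros strictly interlace them. Exactly one node $\mu_\nu$ exceeds the largest zero $\theta$.

On $J=S\setminus\{\nu\}$, the polynomial $p$ alternates in sign and is positive at the largest node $\mu_{j_0}$. Interpolation therefore gives $1=p(\mu_i)=\sum_J\ell_ju_j$. Scale $v$ so that

$$v_\nu(\mu_\nu-\theta)p(\mu_\nu)=L_{j_0}(\mu_i)/L_{j_0}(\mu_\nu).$$

The right-hand side is at most 1, and $p(\mu_\nu)\ge1$. This gives the bound on $v_\nu$. Taking $f=L_j$ in (3.4) gives the formula for $v_j$ with

$$h_j=\frac{L_j(\mu_\nu)L_{j_0}(\mu_i)}{L_j(\mu_i)L_{j_0}(\mu_\nu)}=\frac{\mu_i-\mu_j}{\mu_\nu-\mu_j}\cdot\frac{\mu_\nu-\mu_{j_0}}{\mu_i-\mu_{j_0}}.$$

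This is nonincreasing in $\mu_j$, and $h_{j_0}=1$. Further, $h_jd_j$ is a constant multiple of

$$\frac{\mu_j}{\mu_\nu-\mu_j}\cdot\frac{\mu_i-\mu_j}{\theta-\mu_j},$$

which increases with $\mu_j$. Thus $h_jd_j\le d_{j_0}\le d_{i+1}$.

Finally, $\theta>\mu_{i+1}$ implies $a_\nu>0$ for some $\nu\le i$, so type (b) occurs. In particular, $m\ge i+k$. ∎

The following converse supplies all extremal examples.

**Lemma 3.4.** *Let $J$, $\theta\in(\mu_{i+1},\mu_i)$ and numbers $u_j>0$ with $\sum_J\ell_ju_j=1$ be given. Let $y$ have the weights*

$$a_i=\frac1{\mu_i-\theta},\qquad a_j=\frac{\ell_j}{(\theta-\mu_j)u_j}\quad(j\in J),$$

*and no others. Then $\mu(y')=\theta$, and*

$$\frac{\tan^2\angle_H(y',\mathcal Z_i)}{\tan^2\angle_H(y,\mathcal Z_i)}=\frac{\sum_J\ell_jd_ju_j}{\sum_J\ell_jd_j/u_j}.\tag{3.6}$$

*Proof.* Let $p$, of degree less than $k$, interpolate the values $u_j\operatorname{sign}L_j(\mu_i)$ at the nodes $\mu_j$, $j\in J$. Then $p(\mu_i)=1$. For $v=a$, the sum in (3.4) equals $f(\mu_i)-\sum_JL_j(\mu_i)f(\mu_j)=0$. Hence $(\theta,p(H)y)$ is a Ritz pair.

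The space $\mathcal K$ lies in a $(k+1)$-dimensional invariant subspace in which $H$ has just one eigenvalue above $\mu_{i+1}$. By interlacing, all other Ritz values are at most $\mu_{i+1}$. Thus $y'$ is a multiple of $p(H)y$, and (3.6) follows. ∎

**3.2. Proof of the Ritz value estimate (3.1).** We have $\sum_ja_j(\mu_j-\alpha)=0$ and $\mu_{i+1}\le\alpha\le\theta$. Vectors of type (a) contribute nonpositive terms to this sum. Hence some vector of type (b) satisfies $\sum_jv_j(\mu_j-\alpha)\ge0$. By (3.5), $h_j\ge1$ and the Cauchy-Schwarz inequality,

$$\frac{\mu_i-\alpha}{\mu_i-\theta}\ge\frac{\mu_\nu-\alpha}{\mu_\nu-\theta}\ge\sum_Jv_j(\alpha-\mu_j)\ge\sum_J\frac{\ell_j}{u_j}\,\frac{\alpha-\mu_j}{\theta-\mu_j}\ge\Bigg(\sum_J\ell_j\sqrt{\frac{\alpha-\mu_j}{\theta-\mu_j}}\Bigg)^2.$$

This proves (3.1).

Now fix $\alpha\in(\mu_{i+1},\mu_i)$. As $\theta$ runs through $[\alpha,\mu_i]$, the left-hand side of (3.1) decreases continuously and strictly from $\Lambda_i^2>1$ to 0. So $\Theta_i(\alpha)$ is well defined, and $\mu(y)=\alpha$ implies $\mu(y')\ge\Theta_i(\alpha)$. This includes the trivial case $\mu(y')\ge\mu_i$.

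To attain the bound, apply Lemma 3.4 with $\theta=\Theta_i(\alpha)$, a minimizing set $J$, and $u_j$ proportional to $\sqrt{(\alpha-\mu_j)/(\theta-\mu_j)}$. Equality in (3.1) then reads $a_i(\mu_i-\alpha)=\sum_Ja_j(\alpha-\mu_j)$, which means $\mu(y)=\alpha$. ∎

**3.3. Analysis of the Ritz vector estimate (3.2).** We first maximize quotients of the form (3.6).

**Lemma 3.5.** *Let $b_j>0$ for $j\in J$.*

*(a) Over all $u_j>0$ with $\sum_J\ell_ju_j=1$,*

$$\max_u\ \frac{\sum_J\ell_jb_ju_j}{\sum_J\ell_jb_j/u_j}=\Phi_J(b)^{-2}.$$

*(b) Let $e_j\in[0,1]$, and let both $b_j$ and $e_j/b_j$ be nondecreasing functions of $\mu_j$. Then $\Phi_J(b)\ge\sum_J\ell_j\phi(e_j)$. In particular, $\Phi_J(b)\ge\Phi_J(d)$ if $b_j$ and $d_j/b_j$ are nondecreasing.*

*Proof.* (a) Denote the numerator by $B'$ and the denominator by $B$. For each admissible $c$, the Cauchy-Schwarz inequality gives

$$\Big(\sum_J\ell_j\phi(cb_j)\Big)^2\le4cB\sum_J\ell_ju_j(1-cb_j)=4cB(1-cB')\le\frac B{B'}.\tag{3.7}$$

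Hence $B'/B\le\Phi_J(b)^{-2}$.

For $0<c<1/\max b_j$, choose $u_j$ proportional to $\sqrt{b_j/(1-cb_j)}$. Then the first inequality in (3.7) is an equality. The number $cB'$ is the mean of the numbers $cb_j$ with the weights $\ell_ju_j$, and it depends continuously on $c$. It tends to 0 as $c\to0$. It tends to 1 as $c\to1/\max b_j$, because the weights then concentrate on the largest $b_j$. So $cB'=1/2$ for some $c$. For this $c$ the second inequality is an equality too, and $B'/B\ge\Phi_J(b)^{-2}$.

(b) Let $I_j$ be the closed interval with the endpoints $e_j/b_j$ and $1/(2b_j)$. The first endpoint is nondecreasing in $\mu_j$ and the second is nonincreasing. Hence no $I_j$ lies strictly to one side of another, and all these intervals have a common point $c$. Each $cb_j$ lies between $e_j$ and $1/2$. Therefore $c$ is admissible and $\phi(cb_j)\ge\phi(e_j)$. For the last assertion, let $e$ be the multiple of $d$ that attains $\Phi_J(d)$. ∎

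*Proof of Theorem 3.1(ii).* Define the linear functionals

$$N(v)=\sum_{j>i}v_j\mu_j,\qquad N'(v)=\sum_{j>i}v_j\mu_j\,p(\mu_j)^2.$$

Since $p(\mu_j)\ge1$ for $j\le i$,

$$\frac{\tan^2\angle_H(y',\mathcal Z_i)}{\tan^2\angle_H(y,\mathcal Z_i)}\le\frac{N'(a)}{N(a)}.\tag{3.8}$$

It suffices to show $N'(v)\le\sigma_i(\theta)^2N(v)$ for the vectors of Lemma 3.3. For type (a), $N'(v)=0$. For type (b), put $b_j=h_jd_j$. Then

$$N(v)=\sum_J\ell_jb_j/u_j,\qquad N'(v)=\sum_J\ell_jb_ju_j.$$

Both $b_j$ and $d_j/b_j=1/h_j$ are nondecreasing in $\mu_j$. Lemma 3.5 gives

$$N'(v)/N(v)\le\Phi_J(b)^{-2}\le\Phi_J(d)^{-2}\le\sigma_i(\theta)^2,$$

which proves (3.2). Equality follows from Lemma 3.4 with a set $J$ attaining $\sigma_i(\theta)$ and the maximizer $u$ of Lemma 3.5(a) for $b=d$.

If $\theta<\tilde\theta\le\mu_i$, then $d_j(\tilde\theta)$ and $d_j(\theta)/d_j(\tilde\theta)=(\tilde\theta-\mu_j)/(\theta-\mu_j)$ increase with $\mu_j$. Thus $\sigma_i(\tilde\theta)\le\sigma_i(\theta)$ by Lemma 3.5(b).

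Next, let $\mu_{j_0}$ be the largest node of an arbitrary set $J$. The choice $c=1/(2d_{j_0})$ gives

$$\Phi_J(d)>\ell_{j_0}\ge\prod_{r\in J\setminus\{j_0\}}\frac{\mu_i-\mu_r}{\mu_{i+1}-\mu_r}\ge\frac1{\kappa_i},$$

since each factor increases with $\mu_r$. Hence $\sigma_i<\kappa_i$.

Finally, take $J=\{i+1\}\cup\{m-k+2,\dots,m\}$, so that $\ell_{i+1}=1/\kappa_i$. In Lemma 3.4 we can prescribe any $u_{i+1}\in(0,\kappa_i)$. Keep $u$ fixed and let $\theta\downarrow\mu_{i+1}$. Then $d_{i+1}\to\infty$ while the other $d_j$ stay bounded, so (3.6) tends to $u_{i+1}^2$. Therefore $\sigma_i(\theta)\to\kappa_i$. ∎

**3.4. Analysis of the Chebyshev estimate (3.3).** Write $\tau=\tau_i$ and $\gamma=\gamma_i$. We locate $\theta$ in its interval by

$$\beta(\theta)=\frac{\theta^{-1}-\mu_i^{-1}}{\mu_{i+1}^{-1}-\mu_i^{-1}}=\frac{\mu_{i+1}(\mu_i-\theta)}{\theta(\mu_i-\mu_{i+1})}\in(0,1).$$

If $\beta$ is small, we bound $\sigma_i(\theta)$ by means of a weighted polynomial. If $\beta$ is not small, we use the assumption $\mu(y)\ge\mu_{i+1}$. Weighted polynomials are familiar from gap-free Lanczos estimates [6]. The one needed here is a Christoffel-Darboux kernel [12].

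**Lemma 3.6.** *Let $\tau\ge2$ and $\theta\in(\mu_{i+1},\mu_i)$. There is a polynomial $Q$ of degree less than $k$ with*

$$Q(t)^2\le\frac t{\theta-t}\quad\text{on }[\mu_m,\mu_{i+1}],\qquad Q(\mu_i)^2\ge\frac{\mu_i\mu_{i+1}}{\theta(\mu_i-\mu_{i+1})}\cdot\frac{\tau^2}{4(1-\tau^{-2})}.$$

*Proof.* Put $s=k-1$, $\gamma=\sinh^2\omega$ with $\omega>0$, and $\eta=2s\omega$. Then $\tau=\cosh\eta$. Let

$$K(\psi)=\sum_{r=1}^s\cosh((2r-1)\omega)\cos((2r-1)\psi),\qquad P(\cos^2\psi)=\frac2\tau\,K(\psi)\cos\psi.$$

This defines a polynomial $P$ of degree $s$ in $\xi=\cos^2\psi$. After multiplication by $\cosh2\omega-\cos2\psi=2(1+\gamma-\xi)$, the sum telescopes:

$$2(1+\gamma-\xi)K(\psi)=\sinh\eta\,\sinh\omega\,\cos(2s\psi)\cos\psi+\cosh\eta\,\cosh\omega\,\sin(2s\psi)\sin\psi.$$

By the Cauchy-Schwarz inequality, the modulus of the right-hand side is at most

$$\tau\big(\sinh^2\omega\cos^2\psi+\cosh^2\omega\sin^2\psi\big)^{1/2}=\tau\sqrt{1+\gamma-\xi}.$$

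Hence $P(\xi)^2\le\xi/(1+\gamma-\xi)$ on $[0,1]$. Moreover,

$$P(1+\gamma)=\frac{2\cosh\omega}\tau\sum_{r=1}^s\cosh^2((2r-1)\omega)=\frac1{2\sqrt\gamma}\Big(\sinh\eta+\frac{s\sinh2\omega}\tau\Big).$$

Since $\tau\ge2$, we have $s\sinh2\omega\ge\eta>1.3>2/\sqrt3\ge\coth\eta$. The bracket is therefore at least $\sinh\eta+1/\sinh\eta=\tau/\sqrt{1-\tau^{-2}}$.

Now set

$$Q(t)=\Big(\frac{\mu_i\mu_{i+1}}{\theta(\mu_{i+1}-\mu_m)}\Big)^{1/2}P(\xi(t)).$$

The bound on $Q(\mu_i)$ follows from $\gamma(\mu_{i+1}-\mu_m)=\mu_i-\mu_{i+1}$. On $[\mu_m,\mu_{i+1}]$,

$$Q(t)^2\le\frac{\mu_i}{\theta(\mu_i-t)}\cdot\frac{\mu_{i+1}(t-\mu_m)}{\mu_{i+1}-\mu_m}\le\frac1{\theta-t}\cdot t.\qquad∎$$

*Proof of Theorem 3.1(iii).* For $\tau<2$, the claim follows from $\sigma_i<\kappa_i<1$. Let $\tau\ge2$ and $\beta=\beta(\theta)$.

*Case 1: $\beta\le\tau^{-2}$.* For $c=1/(2d_{i+1})$ we have $\phi(cd_j)\ge\sqrt{d_j/d_{i+1}}\ge|Q(\mu_j)|/\sqrt{d_{i+1}}$. Also,

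$$\frac{\mu_i\mu_{i+1}}{\theta(\mu_i-\mu_{i+1})}=(1-\beta)\,d_{i+1}.$$

By (2.2) and Lemma 3.6, every $J$ satisfies

$$\Phi_J(d)^2\ge\frac{Q(\mu_i)^2}{d_{i+1}}\ge\frac{\tau^2}4\cdot\frac{1-\beta}{1-\tau^{-2}}\ge\frac{\tau^2}4.$$

Thus $\sigma_i(\theta)\le2/\tau$.

*Case 2: $\beta>\tau^{-2}$.* Define the linear functional

$$R(v)=\frac{\theta}{\mu_{i+1}}\sum_{j=1}^mv_j(\mu_j-\mu_{i+1}).$$

By assumption, $R(a)\ge0$. We show that each vector of Lemma 3.3 satisfies

$$D(v):=\frac{N(v)-\frac{\tau^2}4N'(v)}{d_{i+1}}-\frac{R(v)}2\ge0.\tag{3.9}$$

By linearity this gives $N'(a)\le4\tau^{-2}N(a)$, and (3.8) completes the proof.

For type (a), we have $N'(v)=0$ and $R(v)\le0$. For type (b), put $\chi_j=h_jd_j/d_{i+1}\in(0,1]$. The term of $R(v)$ with index $\nu$ is at most

$$\frac\theta{\mu_{i+1}}\cdot\frac{\mu_\nu-\mu_{i+1}}{\mu_\nu-\theta}\le\frac1\beta<\tau^2.$$

For the other terms we use the identity

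$$\frac\theta{\mu_{i+1}}\cdot\frac{\mu_{i+1}-\mu_j}{\theta-\mu_j}=1-\frac{d_j}{d_{i+1}}.$$

Together with $h_j\ge1$, this yields $R(v)\le\tau^2-\sum_J\ell_j(1-\chi_j)/u_j$. Hence

$$D(v)\ge\sum_J\ell_j\Big[\frac{\chi_j}{u_j}-\frac{\tau^2}4\chi_ju_j+\frac{1-\chi_j}{2u_j}\Big]-\frac{\tau^2}2.$$

Since $\sum_J\ell_ju_j=1$, the right-hand side equals

$$\sum_J\ell_j\Big[\chi_j\Big(\frac1{u_j}+\frac{\tau^2u_j}4\Big)+(1-\chi_j)\Big(\frac1{2u_j}+\frac{\tau^2u_j}2\Big)\Big]-\tau^2.$$

Both inner sums are at least $\tau$ by the inequality of arithmetic and geometric means. Therefore $D(v)\ge\tau\sum_J\ell_j-\tau^2\ge0$ by (2.3). ∎

**3.5. Proof of Corollary 3.2.** If $\theta=\mu_1$, then $y'\in\mathcal W_1$ and the estimates are trivial. Let $\theta<\mu_1$. Then $\mathcal K$ is not invariant, since it would otherwise contain the projection of $y$ to $\mathcal W_1$.

(a) By Theorem 3.1, only the case $\theta\le\mu_2$ remains. Equation (3.4) shows that $(y',f(H)y)=f(\theta)(y',y)$ whenever $\deg f\le k$. Taking $f=tp(t)$ and $f=t$ gives $\|y'\|_H^2=p(\theta)(y',y)_H$. Hence $\|y'\|_H\le p(\theta)\|y\|_H$.

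The component of $y$ in $\mathcal W_1$ is multiplied by $p(\mu_1)$. With $c=p(\theta)/p(\mu_1)<1$ we obtain

$$1+\tan^2\angle_H(y',\mathcal W_1)\le c^2\big(1+\tan^2\angle_H(y,\mathcal W_1)\big).$$

So the tangent is multiplied by at most $c=\prod_{r=2}^k(\theta-\theta_r)/(\mu_1-\theta_r)$, where $\theta_2>\dots>\theta_k$ are the other Ritz values. The space $\mathcal K$ lies in an $m$-dimensional invariant subspace on which $\mu_1,\dots,\mu_m$ are simple. Interlacing gives $\theta_r\ge\mu_{m-k+r}$, and thus $c\le\sigma_1(\theta)$. All factors of $\sigma_1(\theta)$ are positive and increase strictly with $\theta$, and $\sigma_1(\mu_2)=\kappa_1$.

(b) The vector $y$ is not an eigenvector, so its residual is a nonzero element of $\mathcal K$. Hence $y$ is not a Ritz vector, and $\theta>\mu(y)$. For $\mu(y)\ge\mu_2$, the tangent estimate is therefore (3.3).

For the sine estimate we may assume $\tau_1\ge2$, by (a). Take $\tilde\theta\in(\mu_2,\mu_1)$ with $\tilde\theta\ge\theta$, and let $Q$ be the polynomial of Lemma 3.6 for $\tilde\theta$. From $\mu(Q(H)y)\le\tilde\theta$ we get

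$$a_1(\mu_1-\tilde\theta)Q(\mu_1)^2\le\sum_{j>1}a_j(\tilde\theta-\mu_j)Q(\mu_j)^2\le\sum_{j>1}a_j\mu_j.$$

It follows that $\beta(\tilde\theta)\le4\tau_1^{-2}\tan^2\angle_H(y,\mathcal W_1)$.

If $\theta\le\mu_2$, letting $\tilde\theta\downarrow\mu_2$ shows that the asserted bound is at least 1. Otherwise take $\tilde\theta=\theta$. The angle $\varphi=\angle_H(y',\mathcal W_1)$ satisfies $\theta^{-1}\ge\mu_1^{-1}\cos^2\varphi+\mu_2^{-1}\sin^2\varphi$, which means $\sin^2\varphi\le\beta(\theta)$. ∎

**3.6. Formulation for the matrix pair $(A,M)$.** Reversing the substitutions of Section 1.3 gives the following form of Theorem 3.1. The numbers $\ell_j$ are formed with $\mu_j=1/\lambda_j$.

**Theorem 3.7.** *Let $x'$ be a Ritz vector for the smallest Ritz value $\rho'$ of $(A,M)$ in (1.2), and assume that $\rho'\in(\lambda_i,\lambda_{i+1})$. With $\mathcal F_i=\mathcal E_1+\dots+\mathcal E_i$,*

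$$\tan\angle_M(x',\mathcal F_i)\le\sigma_i(1/\rho')\tan\angle_M(x,\mathcal F_i),$$

*and equality is attained for each such $\rho'$. If in addition $\rho=\rho(x)\le\lambda_{i+1}$, then*

$$\frac{\rho'-\lambda_i}{\rho-\lambda_i}\le\max_J\Bigg(\sum_{j\in J}\ell_j\sqrt{\frac{\lambda_j-\rho}{\lambda_j-\rho'}}\Bigg)^{-2},\qquad \tan\angle_M(x',\mathcal F_i)\le\frac2{\tau_i}\tan\angle_M(x,\mathcal F_i).$$

*The Ritz value estimate is attained for each $\rho\in(\lambda_i,\lambda_{i+1})$.*

Since $\gamma_i\ge\lambda_{i+1}/\lambda_i-1$, the factor $2/\tau_i$ is at most $2/T_{k-1}(2\lambda_{i+1}/\lambda_i-1)$. This bound does not depend on $\lambda_m$.

## 4. Sharpness of the Chebyshev estimate.

The threshold $\mu(y)\ge\mu_{i+1}$ in (3.3) cannot be lowered. In the example at the end of Section 3.3, the weight $a_{i+1}$ tends to infinity while the other weights stay bounded. Thus $\mu(y)\to\mu_{i+1}$, and the ratio of the tangents comes arbitrarily close to $\kappa_i$. Whenever $\kappa_i>2/\tau_i$, estimate (3.3) therefore fails at Rayleigh quotients arbitrarily close to $\mu_{i+1}$ from below.

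We turn to the constant. Let $C_k(\gamma)$ be the smallest number that can replace 2 in (3.3) for all $H$, $i$ and $y$ that satisfy the assumptions of Theorem 3.1(iii) with $\gamma_i=\gamma$.

**Theorem 4.1.** *For all $\gamma>0$ and $k\ge2$, it holds that $1\le C_k(\gamma)\le2$. Moreover,*

$$C_2(\gamma)=\frac{1+2\gamma}{1+\gamma},\qquad \lim_{k\to\infty}C_k(\gamma)=\frac8{3\sqrt3}=1.5396\ldots$$

*In particular, 2 is the best constant that is valid for all $k$ and $\gamma$.*

*Proof.* We use the variable $\xi$ and write $\tau=T_{k-1}(1+2\gamma)$. For $\vartheta>1$ let

$$X_\vartheta(\xi)=\frac{(\vartheta-1)\xi}{\vartheta-\xi},\qquad X=X_{1+\gamma}.$$

These functions map $[0,1]$ increasingly onto itself.

*(I) A lower bound from arbitrary nodes.* Let $1=\xi_1>\dots>\xi_k=0$, and let $\ell_j$ be the moduli of their Lagrange polynomials at $1+\gamma$. For $\varepsilon>0$, take $H$ with the eigenvalues $1+\gamma+\varepsilon$ and $\xi_j+\varepsilon$, so that $\gamma_1=\gamma$.

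Fix the maximizer $u$ of Lemma 3.5(a) for $b=d(\mu_1)$, and let $\theta\uparrow\mu_1$ in Lemma 3.4. Then $\mu(y)\to\mu_1$, and the ratio of the tangents tends to $1/\Phi_J(d(\mu_1))$. Letting $\varepsilon\to0$ gives

$$C_k(\gamma)\ge\tau\Big/\max_{0\le c\le1}\sum_{j=1}^k\ell_j\,\phi(cX(\xi_j)).\tag{4.1}$$

At the extremal points of $T_{k-1}(2\xi-1)$ we have $\sum\ell_j=\tau$. Since $\phi\le1$, this gives $C_k(\gamma)\ge1$. For $k=2$, the denominator in (4.1) equals $1+\gamma$. The matching upper bound follows from $\sigma_i<\kappa_i=1/(1+\gamma)$.

*(II) Bernstein-Szegő polynomials.* We use a classical construction; see [12, Sections 1.2 and 2.6]. The map $\xi=(2+z+z^{-1})/4$ sends the unit circle onto $[0,1]$ and some $q\in(0,1)$ to $1+\gamma$. It carries the Poisson measure of the point $q$ to the probability measure

$$dw=\frac{\sqrt{\gamma(1+\gamma)}\;d\xi}{\pi(1+\gamma-\xi)\sqrt{\xi(1-\xi)}}=\frac{dX}{\pi\sqrt{X(1-X)}}.$$

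Write $G[f]=\exp\int\log f\,dw$.

Let $\Omega\not\equiv0$ be a polynomial that is nonnegative on $[0,1]$. By the Fejér-Riesz theorem, $\Omega(\xi)=|F(z)|^2$ for $|z|=1$, where $F$ is a real polynomial with $F(0)>0$ and no zeros in $|z|<1$. Poisson's formula gives $F(q)=G[\sqrt\Omega]$. For $k>\deg F$,

$$P_k(\xi)=\tfrac12\big(z^{1-k}F(z)+z^{k-1}F(1/z)\big)$$

is a polynomial in $\xi$ of degree less than $k$. Since $\tau=(q^{1-k}+q^{k-1})/2$, it satisfies

$$|P_k|\le\sqrt\Omega\ \text{ on }[0,1],\qquad P_k(1+\gamma)/\tau\to G[\sqrt\Omega]\quad(k\to\infty).\tag{4.2}$$

We apply this to approximations of $g=\phi(\tfrac34X)$, for which $g^2=3X(1-\tfrac34X)$. The standard arcsine integrals are

$$G[X]=\tfrac14,\qquad G[1-cX]=\Big(\frac{1+\sqrt{1-c}}2\Big)^2,\qquad\int\frac{dw}{1-cX}=\frac1{\sqrt{1-c}}\qquad(0\le c<1).$$

They give

$$G[g]=\frac{3\sqrt3}8,\qquad\int\frac{\phi(cX)^2}{g^2}\,dw=\frac{4c}3\Big(2-\frac{4c}3\Big)\le1\qquad(0\le c\le1).\tag{4.3}$$

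*(III) The upper limit.* Consider any admissible $H$, $i$ and $y$, and put $\xi_j=\xi(\mu_j)$. The radicands in (3.1) are at least $(1-\xi_j)^2/(1+\gamma)$. Applying (2.2) to $(1-\xi)T_{k-2}(2\xi-1)$ gives

$$\frac{\mu_i-\theta}{\mu_i-\mu_{i+1}}\le\frac{1+\gamma}{\gamma^2\,T_{k-2}^2(1+2\gamma)}.$$

Hence $\vartheta=\xi(\theta)$ tends to $1+\gamma$ as $k\to\infty$, uniformly in $H$, $i$ and $y$.

Fix $\varepsilon\in(0,1)$. The function $\phi(\tfrac34X_\vartheta(\xi))^2/\xi$ extends to a positive continuous function of $(\vartheta,\xi)\in(1,1+\gamma]\times[0,1]$. By the Weierstrass theorem, there is a polynomial $\Omega$, divisible by $\xi$, such that

$$(1-\varepsilon)g\le\sqrt\Omega\le\phi(\tfrac34X_\vartheta)\quad\text{on }[0,1]$$

for all $\vartheta$ close to $1+\gamma$.

The quotient $X_\vartheta(\xi_j)/d_j=(\vartheta-1)(1-\mu_m/\mu_j)$ increases with $\mu_j$. For large $k$, Lemma 3.5(b), (2.2) and (4.2) therefore give, for every $J$,

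$$\Phi_J(d)\ge\sum_J\ell_j\,\phi\big(\tfrac34X_\vartheta(\xi_j)\big)\ge P_k(1+\gamma).$$

By (3.2) and (4.2), $\limsup C_k(\gamma)\le1/((1-\varepsilon)G[g])$. Now let $\varepsilon\to0$.

*(IV) The lower limit.* Choose a polynomial $\Omega$ with $g<\sqrt\Omega\le g+\varepsilon$ on $[0,1]$. Its factor $F$ has no zeros in the closed unit disc. Along the upper half circle, the argument of $z^{1-k}F(z)$ therefore runs continuously from 0 to $-(k-1)\pi$. So there are nodes $1=\xi_1>\dots>\xi_k=0$ with $P_k(\xi_j)=(-1)^{j-1}\sqrt{\Omega(\xi_j)}$.

Interpolation gives $P_k(1+\gamma)=\sum_j\ell_j\sqrt{\Omega(\xi_j)}$. The masses $\ell_j\sqrt{\Omega(\xi_j)}/P_k(1+\gamma)$ at these nodes thus define a probability measure $w_k$.

We claim that $w_k\to w$ weakly. Let $f$ be a polynomial, and let $|\delta|$ be so small that $1+\delta f>0$ on $[0,1]$. Apply (4.2) to $\Omega(1+\delta f)^2$ and use (2.2) at the nodes $\xi_j$. This gives

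$$\liminf_{k\to\infty}\int(1+\delta f)\,dw_k\ge G[1+\delta f]=1+\delta\int f\,dw+O(\delta^2).$$

Letting $\delta\to0$ from both sides shows that $\int f\,dw_k\to\int f\,dw$. The claim follows from the Weierstrass theorem.

The functions $\phi(cX)/\sqrt\Omega$, $0\le c\le1$, form a compact subset of $C[0,1]$. Hence, uniformly in $c$,

$$\frac1\tau\sum_j\ell_j\,\phi(cX(\xi_j))\ \to\ G[\sqrt\Omega]\int\frac{\phi(cX)}{\sqrt\Omega}\,dw\ \le\ G[g+\varepsilon].$$

The last step uses (4.3) and the Cauchy-Schwarz inequality. By (4.1), $\liminf C_k(\gamma)\ge1/G[g+\varepsilon]$. As $\varepsilon\downarrow0$, monotone convergence gives $G[g+\varepsilon]\to G[g]=3\sqrt3/8$. ∎

## 5. Conclusion.

Within each interval between neighboring eigenvalues, the poorest single step of the restarted Krylov iteration is attained in an invariant subspace of dimension $k+1$. This gives the exact Ritz value bound for each initial Rayleigh quotient and the exact Ritz vector factor for each new Ritz value. The sharp constants of [9] and [14] are limits of these bounds at the ends of the intervals.

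Once $\rho(x)\le\lambda_2$, every step multiplies the tangent of the $M$-angle to $\mathcal E_1$ by at most $2/T_{k-1}(1+2\gamma_1)$. For a fixed gap ratio and large $k$, the worst case is asymptotically $8/(3\sqrt3)$ times the reciprocal Chebyshev value. All sharpness statements concern one step with exact solves. The exact worst case over several consecutive steps is not determined here.
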